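# Which Linkage Algorithms Optimize a Clustering-Quality Measure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David avoid Kleinberg's impossibility theorem by imposing axioms on clustering-quality measures (CQMs) instead of clustering functions. We ask which linkage algorithms return the best $k$-clustering according to *some* measure that satisfies their axioms.

We give a complete answer for linkages that are monotone, homogeneous functions of the distribution of distances between two clusters. If quality is a real number, only single linkage qualifies. If quality may lie in any linearly ordered set, exactly one family qualifies, namely $\max\{\min,\lambda\max\}$ for $0\le\lambda\le1$.

In particular, complete linkage optimizes a lexicographically ordered CQM, and for fixed $k$ this takes $\Theta(n)$ real coordinates on $n$ points. Average linkage optimizes no scale-invariant, consistent measure in any ordered set. Neither does Ward's method. These conclusions hold even for Euclidean data.

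## 1 Introduction

In their response to Kleinberg's impossibility theorem [11], Ackerman and Ben-David [1] turn from clustering functions to measures of the quality of a clustering. Their axioms for such measures are mild, and many natural measures satisfy them. One of these, Weakest Link, is designed to express the idea behind linkage-based clustering.

Weakest Link fits single linkage exactly: the algorithm returns the best $k$-clustering under that measure. What are the corresponding measures for complete linkage, average linkage and Ward's method? We allow any measure satisfying the axioms, however artificial, discontinuous or hard to compute.

The answer depends on a choice that [1] makes in passing. A measure is first described there as taking values in an ordered set, and this set is then taken to be the non-negative reals. Single linkage has a real-valued measure. Complete linkage has none, but does have a measure with values in a larger ordered set. Average linkage and Ward's method have no measure at all. We extend these facts to a classification of all linkages defined by a mean of the distances between two clusters (Theorem 6). This class includes power means, quantiles, trimmed means and their convex combinations.

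The relation between linkage algorithms and objective functions has been studied before. Single linkage maximizes the least between-cluster distance [8]. For other hierarchical methods, Dasgupta [5] remarks that it is hard to imagine what the objective might be. There are bounds for particular objectives [6, 13], optimality results on inputs with a perfect hierarchical structure [4], and derivations of merging rules as heuristics for an objective [14]. In contrast, our negative results exclude all measures that satisfy the axioms.

On the axiomatic side, single linkage has several characterizations [3, 15], and average and complete linkage are known to violate Kleinberg's consistency axiom [2]. Optimizing a consistent measure is a weaker requirement than that axiom, so our results strengthen the latter fact. To our knowledge, the question of which linkage algorithms meet the weaker requirement has not been considered.

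Two ideas come from economics. Refuting optimization by exhibiting a cycle is the method of revealed preference [10]. The obstruction to representing a lexicographic order by real numbers is due to Debreu [7].

*Paper outline:* Sections 2 and 3 give the definitions and state the question. Section 4 constructs measures for the algorithms that have them. Section 5 shows that every mean linkage other than single linkage can imitate complete linkage. Sections 6 and 7 use this to prove two impossibility theorems, and Section 8 assembles the classification.

## 2 Definitions and Notation

Let $X$ be a set of $n$ points. A *distance function* $d$ over $X$ is symmetric, zero on the diagonal and positive elsewhere. As in [1], the triangle inequality is not required. A *$k$-clustering* is a partition of $X$ into $k$ non-empty clusters. It is *non-trivial* if $2\le k<n$. A distance function $d'$ is a *$(C,d)$-consistent variant* if $d'\le d$ within the clusters of $C$ and $d'\ge d$ between them.

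A *linkage algorithm* starts from singletons and repeatedly merges two clusters $A,B$ whose *linkage* $\ell(A,B)$ is least. This value is the *height* of the merger. A *run* is an execution with any tie-breaking. Given $k$, we call $d$ *unambiguous* if all runs pass through the same $k$-clustering, and we denote that clustering by $f(d)$.

**Definition 1** (Mean). *A mean is a function $M$ on non-empty finite lists of positive reals such that*

1. *$M$ depends only on the empirical distribution of the list;*
2. *$M$ is non-decreasing in each entry;*
3. *$M(cx_1,\dots,cx_r)=cM(x_1,\dots,x_r)$ for $c>0$, and $M(1)=1$.*

*$M$-linkage is the algorithm with $\ell(A,B)=M\big(d(x,y):x\in A,\ y\in B\big)$.*

Single, average and complete linkage arise from the minimum, the arithmetic mean and the maximum. For $0\le\lambda\le1$ we write
$$M_\lambda=\max\{\min,\ \lambda\max\},$$
so that $M_0=\min$ and $M_1=\max$.

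Every mean lies between $\min$ and $\max$. We also apply $M$ to finitely supported distributions $\mu$ with rational masses, and write $Q_\mu$ for the quantile function. Repeating two lists to a common length and sorting shows that $Q_\mu\le Q_\nu$ implies $M(\mu)\le M(\nu)$. If both distributions are supported on $[x,y]$, then $Q_\mu\le Q_\nu+\delta$ implies $Q_\mu\le(1+\delta/x)Q_\nu$. Hence
$$|M(\mu)-M(\nu)|\le \frac yx\,\|Q_\mu-Q_\nu\|_\infty. \tag{1}$$
In particular, $M$ is continuous in the entries of the list.

We also consider five *Lance–Williams methods* [12]. They start from $\ell(\{x\},\{y\})=d(x,y)$ and update by
$$\ell(A\cup B,E)=\alpha_A\ell(A,E)+\alpha_B\ell(B,E)-\beta\,\ell(A,B).$$
The coefficients are below, where $n_A=|A|$ and $\alpha_B$ is defined symmetrically.

| Method | $\alpha_A$ | $\beta$ |
|---|---|---|
| average | $n_A/(n_A+n_B)$ | $0$ |
| weighted average | $1/2$ | $0$ |
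| centroid | $n_A/(n_A+n_B)$ | $\alpha_A\alpha_B$ |
| Gower's median | $1/2$ | $1/4$ |
| Ward | $(n_A+n_E)/(n_A+n_B+n_E)$ | $n_E/(n_A+n_B+n_E)$ |

The last three are usually applied to squared distances. This makes no difference here, since squaring preserves both consistent changes and rescalings.

## 3 The Axioms of Ackerman and Ben-David

A *measure* $m$ assigns to each $d$ and each non-trivial clustering $C$ an element $m(C,d)$ of a linearly ordered set. Throughout, smaller values are better, and $\mathbf R^L$ is ordered lexicographically. A *CQM* is a measure satisfying the four axioms of [1].

**Scale Invariance:** $m(C,c\cdot d)=m(C,d)$ for all $c>0$.

**Consistency:** $m(C,d')\le m(C,d)$ for every $(C,d)$-consistent variant $d'$.

**Richness:** Each non-trivial clustering is the unique best one for some $d$.

**Isomorphism Invariance:** Applying a distance-preserving permutation of $X$ to $C$ does not change $m(C,d)$.

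**Definition 2** (Explanation). *Fix $X$ and $2\le k<|X|$. A measure $m$ explains a linkage algorithm if $m(f(d),d)<m(C,d)$ for every unambiguous $d$ and every $k$-clustering $C\ne f(d)$.*

*Discussion:* The measure may depend on $X$ and $k$, and nothing is required on inputs whose output depends on tie-breaking. The inequality is strict because otherwise a constant measure would explain every algorithm.

Kleinberg's consistency axiom requires that $f(d')=f(d)$ for every $(f(d),d)$-consistent variant $d'$. A function with this property optimizes the consistent measure that scores its output $0$ and everything else $1$. The converse fails: the $k$-medoids cost is a consistent measure, while its minimizer violates Kleinberg's axiom [11].

What remains of the axiom is that changes of output are irreversible. Call the passage from $d$ to $d'$ a *step* if both are unambiguous and $d'$ is an $(f(d),d)$-consistent variant.

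**Lemma 1.** *Suppose that a consistent measure $m$ explains the algorithm, and let $V(d)=m(f(d),d)$. For every step from $d$ to $d'$ we have $V(d')\le V(d)$, with strict inequality if $f(d')\neq f(d)$.*

*Proof.* We have $m(f(d'),d')\le m(f(d),d')\le m(f(d),d)$. The first inequality is strict when the outputs differ. □

## 4 Measures that Explain Linkage Algorithms

The results of this section hold for all $X$ and $k$.

### 4.1 Weakest Link

The Weakest Link $WL(C,d)$ is the least $\tau$ for which every cluster is connected by its own edges of length at most $\tau$, divided by the least between-cluster distance. It is a real-valued CQM [1, Theorem 7]. The following is a form of the classical optimality of single linkage [8].

**Theorem 1.** *Weakest Link explains single linkage.*

*Proof.* We have $WL(C,d)<1$ exactly when $C$ consists of the components of a graph $\{xy:d(x,y)\le\tau\}$. At most one $k$-clustering has this form.

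Let $d$ be unambiguous, and let $\tau$ be the height of the merger that produces $f(d)$. Every cluster of $f(d)$ is connected by edges of length at most $\tau$. If a between-cluster edge had length at most $\tau$, it could have been used for that merger instead, giving another output. So $WL(f(d),d)<1$. □

### 4.2 Height Vector

We use the familiar observation that a greedy procedure is a lexicographic optimizer.

**Definition 3** (Height Vector). *Fix a mean $M$. A schedule for a $k$-clustering $C$ is any sequence of $n-k$ mergers that turns the singletons into $C$. The Height Vector $H(C,d)\in\mathbf R^{n-k}$ is the lexicographically least sequence of heights of a schedule for $C$.*

**Theorem 2.** *For every mean $M$, the Height Vector is consistent and explains $M$-linkage.*

*Proof.* The heights of a schedule for $C$ are non-decreasing functions of the within-cluster distances alone. This gives consistency.

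Let $C$ minimize $H(\cdot,d)$ among $k$-clusterings, and take a schedule attaining $H(C,d)$. Each of its mergers has the least available height, since otherwise we could make a lower merger at that point and continue arbitrarily. The schedule is therefore the beginning of a run, and $C=f(d)$ when $d$ is unambiguous. □

### 4.3 Relative Height

The Height Vector is not scale-invariant. For the means $M_\lambda$ it can be normalized, thanks to the following property.

**Lemma 2.** *In any run of $M_\lambda$-linkage, the final merger has height $\max_{\emptyset\ne A\subsetneq X}\ell(A,X\setminus A)$.*

*Proof.* If a closest point of $A\cup B$ to $E$ lies in $A$, then $\ell(A\cup B,E)\ge\ell(A,E)$. It follows that heights never decrease, so the final height $h$ is the largest.

Any two points $x,y$ are united at height at least $\lambda d(x,y)$, so $h\ge\lambda\max d$. Given $A$, the first merger to create a cluster meeting both $A$ and $X\setminus A$ joins a subset of one to a subset of the other. So $h$ is also at least the least distance between $A$ and $X\setminus A$. Thus $h\ge\ell(A,X\setminus A)$, with equality for the final pair of clusters. □

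**Definition 4** (Relative Height). *Let $N(C,d)$ be the maximum of $\ell(A,X\setminus A)$ over non-empty proper subsets $A$ that are unions of clusters of $C$. Let $\chi(C,d)$ be $0$ if every within-cluster distance is less than every between-cluster distance, and $1$ otherwise. The Relative Height of $C$ is*
$$\big(\chi(C,d),\ H(C,d)/N(C,d)\big),$$
*padded with zeros to a vector in $\mathbf R^n$.*

**Theorem 3.** *For $M=M_\lambda$, Relative Height is a CQM that explains $M$-linkage.*

*Proof.* Both invariance axioms are immediate. A consistent change cannot increase $\chi$ or $H$, and cannot decrease $N$, which gives consistency. For richness, let $d$ be $1$ within the clusters of $C$ and $2$ between them. Then $C$ is the only non-trivial clustering with $\chi=0$.

Now let $d$ be unambiguous, and let $C\ne f(d)$ be a $k$-clustering. Every run passes through every clustering with $\chi=0$, so $\chi(C,d)=1$. Theorem 2 gives $H(f(d),d)<H(C,d)$, and Lemma 2 gives $N(f(d),d)\ge N(C,d)$. Hence $f(d)$ has strictly smaller Relative Height. □

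## 5 Imitating Complete Linkage

Both impossibility proofs use one small configuration, which we describe in terms of complete linkage. We first show how to transfer it to other algorithms.

### 5.1 Two Kinds of Means

Call a mean *extremal* if it depends only on the least and greatest entries of the list. Every other mean can imitate average linkage.

Write $\bar D(A,B)$ for the average of a function $D$ over $A\times B$. When $X$ is partitioned into *blocks* $X_v$, write $X_A=\bigcup_{v\in A}X_v$.

**Lemma 3.** *Let $M$ be a non-extremal mean and $D$ a rational-valued distance function over a finite set $S$. There is a data set with blocks $X_v$, $v\in S$, such that*

- *all distances inside blocks are less than all distances between blocks, and*
- *over disjoint non-empty $A,B\subseteq S$, the linkage $\ell(X_A,X_B)$ is a strictly increasing function of $\bar D(A,B)$.*

*Proof.* For $x<y$, let $\mu_\theta=(1-\theta)\delta_x+\theta\delta_y$, where $\delta_x$ is the point mass at $x$. Any distribution with extremes $x,y$ has its quantile function between those of two such $\mu_\theta$, with $\theta\in(0,1)$ rational. Since $M$ is not extremal, there are therefore $x<y$ and a rational $\eta\in(0,\frac12)$ with $M(\mu_\eta)<M(\mu_{1-\eta})$.

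The dependence of $M(\mu_\theta)$ on $\theta$ may be discontinuous, so we smooth it. Let $U_r$ be uniform on the points $x+(y-x)j/r$, $1\le j\le r$. For rational $\theta\in[0,1-\eta]$, put
$$\nu_{\theta,r}=(1-\eta-\theta)\delta_x+\eta U_r+\theta\delta_y .$$
As $r\to\infty$, the quantile function of $\nu_{\theta,r}$ converges uniformly. The limit equals $x$ up to $1-\eta-\theta$, rises linearly to $y$ at $1-\theta$, and is then constant. The limits for $\theta$ and $\theta'$ differ by at most $(y-x)|\theta-\theta'|/\eta$. By (1), $\psi(\theta)=\lim_r M(\nu_{\theta,r})$ exists and extends to a Lipschitz function on $[0,1-\eta]$. Moreover,
$$\psi(0)\le M(\mu_\eta)<M(\mu_{1-\eta})\le\psi(1-\eta).$$
A Lipschitz function is the integral of its derivative, so $\psi'(\theta_0)>0$ at some interior point $\theta_0$.

Let $\Sigma$ be the finite set of values $\bar D(A,B)$. For small $h>0$, the map $s\mapsto\psi(\theta_0+hs)$ is strictly increasing on $\Sigma$. This remains true after moving $\theta_0$ and $h$ to nearby rationals. For large $r$, it is then also true of $s\mapsto M(\nu_{\theta_0+hs,r})$.

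Take blocks of a common size divisible by all the relevant denominators. Let distances inside blocks be $x/2$, and give the distances between $X_v$ and $X_{v'}$ the distribution $\nu_{\theta_0+hD(v,v'),r}$. Since $\nu_{\theta,r}$ is affine in $\theta$, the distances between $X_A$ and $X_B$ have distribution $\nu_{\theta_0+h\bar D(A,B),r}$. □

### 5.2 Models

A *scheme* is a finite set $S$ of *sites*, with a positive integer *level* $u(v,v')$ for each pair of distinct sites. The level $u(A,B)$ of two disjoint sets is the greatest level of a pair between them.

**Definition 5** (Model). *A model of a scheme, for a given algorithm, is a data set $(X,d^\circ)$ with blocks $X_v$, $v\in S$, such that*

1. *under $d^\circ$, the linkage $\ell(X_v,X_{v'})$ depends only on $u(v,v')$;*
2. *for all $d$ sufficiently close to $d^\circ$, every run first assembles the blocks, and afterwards always merges two clusters of least level.*

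**Lemma 4.** *Every scheme has a model for $M$-linkage whenever $M\ne\min$. For complete linkage and the five Lance–Williams methods, it has a model whose blocks are single points.*

*Proof.* Let $R$ be any sufficiently large integer.

*Non-extremal means:* Apply Lemma 3 to $D=R^u$. We have
$$R^{u(A,B)}/|S|^2\le\bar D(A,B)\le R^{u(A,B)},$$
so a lower level gives a strictly lower linkage. Blocks are assembled first because $\min\le M\le\max$. Only finitely many strict inequalities are involved, and they persist near $d^\circ$.

*Extremal means:* Let $g(y)=M(1,y)$ for $y\ge1$. This function is continuous and non-decreasing, and $g(1)=1$. Fix any $Y$ with $g(Y)>1$. One exists since $M\neq\min$. If $r$ is the top level, choose $1<y_1<\dots<y_r=Y$ with $g(y_1)<\dots<g(y_r)$.

Let each block be two points at distance $1/2$. Of the four distances between $X_v$ and $X_{v'}$, set one to $1$ and the others to $y_{u(v,v')}$. Then $\ell(X_A,X_B)=g(y_{u(A,B)})$, and we conclude as before. For complete linkage we may simply take $d^\circ=u$.

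*Lance–Williams methods:* Take $X=S$ and $d^\circ=R^u$. The coefficients satisfy $1/n\le\alpha_A,\alpha_B\le1$ and $0\le\beta\le\min\{\alpha_A,\alpha_B\}$. Suppose that all current linkages are positive and that $A,B$ are merged. Since $\ell(A,B)$ is least, $\ell(A\cup B,E)$ lies between $1/n$ and $2$ times $\max\{\ell(A,E),\ell(B,E)\}$.

By induction, every linkage in a run lies between $n^{-n}$ and $2^n$ times the greatest distance between its two clusters. So for $R>4(2n)^n$, the second condition holds for all $d$ within a factor $2$ of $d^\circ$. □

We control ties by *multipliers* close to $1$. To put the multiplier $t$ on a pair $vv'$ is to multiply all distances between $X_v$ and $X_{v'}$ by $t$. This multiplies their linkage by $t$. Of two pairs of equal level, the one with the smaller multiplier is *preferred*: the other cannot be merged while both are available.

### 5.3 A Five-Site Gadget

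A *gadget* has sites $a,b,c,w,z$, with the following levels.

| Pair | $ab,\ ac$ | $bw$ | $cw,\ wz$ | $bc$ | $cz$ | $aw$ | $az,\ bz$ |
|---|---|---|---|---|---|---|---|
| Level | 1 | 2 | 3 | 4 | 5 | 6 | above 6 |

**Lemma 5.** *The mergers of level at most $6$ in a gadget have the following outcomes.*

| Outcome | Condition | Clusters |
|---|---|---|
| I | $ab$ and $cw$ preferred | $\{a,b\},\ \{c,w,z\}$ |
| II | $ab$ and $wz$ preferred | $\{a,b,c\},\ \{w,z\}$ |
| III | $ac$ preferred | $\{a,b,c,w\},\ \{z\}$ |
| IV | $b$ absent | $\{a,c\},\ \{w,z\}$ |

*If the level of $cw$ is raised to $4$, the outcome is II when $ab$ is preferred and III when $ac$ is preferred.*

*Proof.* Suppose that $ab$ is merged first. The cluster $\{a,b\}$ has level $4$ to $c$ and level $6$ to $w$, so the next merger is at level $3$. If it is $cw$, then $z$ joins $\{c,w\}$ at level $5$. If it is $wz$, then $c$ has level $5$ to $\{w,z\}$, and joins $\{a,b\}$ at level $4$.

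If $ac$ is merged first, then $bw$ is merged at level $2$, and the two pairs unite at level $6$. If $b$ is absent, the mergers are $ac$ and $wz$. In every case the two remaining clusters separate $a$ from $z$, so their level exceeds $6$. Raising $cw$ to level $4$ only removes the option of merging $cw$ at level $3$. □

In our schemes, the sites $a$ and $z$ of each gadget, and any sites outside gadgets, are *anchors*. Each anchor has a colour. For a specified $T$, pairs of differently coloured anchors have level $T+1$, and all pairs not otherwise assigned a level have level $T$.

If the mergers below level $T$ leave one anchor in each cluster, then the mergers at level $T$ unite exactly those clusters whose anchors share a colour. We call the resulting clusters the *colour classes*.

## 6 Dependence on the Number of Coordinates

We now show that, apart from single linkage, no fixed number of real coordinates suffices. Scale invariance plays no part here. We need a standard fact about lexicographic orders (see [7, 9]).

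**Lemma 6.** *For a non-empty open interval $I$, there is no strictly increasing map from the lexicographic product $I^L\times\{0,1\}$ to $\mathbf R^L$.*

*Proof.* The case $L=0$ is clear. Suppose that $F$ is such a map for some $L\ge1$. By induction, the first coordinate of $F$ is non-constant on each set $\{t\}\times I^{L-1}\times\{0,1\}$. Choose a rational strictly between two of its values there. Different $t$ receive different rationals, which is impossible. □

**Theorem 4.** *Let $k\ge2$ and $L\ge1$. For every mean $M\neq\min$, there is a set $X$ on which no consistent measure with values in $\mathbf R^L$ explains $M$-linkage. For complete linkage and the five Lance–Williams methods, this holds whenever $|X|\ge5L+k-2$.*

*Proof.* We build a family of inputs with $L$ parameters, in which an arbitrarily small decrease of one parameter pays for an arbitrary increase of the next.

*The scheme:* Take gadgets $1,\dots,L$, and add $7(i-1)$ to the levels $1,\dots,6$ of gadget $i$. For $i<L$, give the pair $z_ib_{i+1}$ level $7i$. Let $T=7L$. Colour every $a_i$ red and every $z_i$ blue. Add $k-2$ anchors with distinct new colours, and any number of extra red anchors. Take a model from Lemma 4.

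The gadgets are processed in order. If gadget $i<L$ has outcome III, then $z_i$ is alone and merges with $b_{i+1}$ at level $7i$. This pair has level at least $T$ to every other cluster, so gadget $i+1$ has outcome IV. After any other outcome, the cluster of $z_i$ contains $w_i$ and does not disturb gadget $i+1$. Each cluster ends up with one anchor, so the output consists of the $k$ colour classes.

*The inputs:* Fix a small $\varepsilon>0$ and let $I=(1-\varepsilon,1)$. For $t\in I^L$, let $p(t)$ be the input with multiplier $t_i$ on $a_ib_i$ and $1+\varepsilon$ on $w_iz_i$ for every $i$, and multiplier $1$ elsewhere. In $p(t)$, every gadget has outcome I.

Fix $i$ and $t_i'\in I$ with $t_i'<t_i$. A *round at $i$* consists of the following four steps, starting from $p(t)$.

1. The sites $w_i,z_i$ are both blue. Lower their multiplier to $1-\varepsilon$. Gadget $i$ now has outcome II.
2. The sites $a_i,c_i$ are both red. Lower their multiplier to a value in $(t_i',t_i)$. Gadget $i$ now has outcome III.
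3. The sites $a_i,b_i,w_i$ are red and $z_i$ is blue. Lower $t_i$ to $t_i'$, and raise the multiplier of $w_iz_i$ back to $1+\varepsilon$. If $i<L$, then $a_{i+1}$ is red and $b_{i+1}$ is blue, so we may simultaneously raise $t_{i+1}$ to any larger value in $I$. All gadgets now have outcome I.
4. The site $a_i$ is red and $c_i$ is blue. Raise their multiplier back to $1$.

All these inputs are unambiguous, and each change is consistent with the output that precedes it. The round ends at another input of the form $p(\cdot)$.

*The contradiction:* Let $q(t)$ be the input after the first step of a round at $L$ from $p(t)$. Its output differs from that of $p(t)$, since $c_L$ has changed colour.

We claim that if $t'<t$ lexicographically, then a sequence of steps leads from $q(t)$ to $p(t')$. Let $i$ be the first index at which $t'$ and $t$ differ. If $i=L$, finish the round with the value $t_L'$. Otherwise, finish it with any admissible value, and then perform rounds at $j=i,\dots,L$ in order. The round at $j$ lowers the $j$-th parameter to $t_j'$ and, if $j<L$, leaves the next parameter above $t_{j+1}'$. This is possible because $I$ is open.

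If a consistent measure explains the algorithm, Lemma 1 now gives
$$V(p(t'))\le V(q(t))<V(p(t))\qquad\text{whenever }t'<t.$$
The first inequality is also strict, as we see by inserting a vector between $t'$ and $t$. So the map $(t,0)\mapsto V(q(t))$, $(t,1)\mapsto V(p(t))$ is strictly increasing, contrary to Lemma 6. □

Thus, for these six classical algorithms, real-valued measures already fail on five points with $k=2$. For complete and average linkage, Theorems 2 and 4 show that the least number of coordinates of a consistent explanation is $\Theta(n-k)$.

## 7 Dependence on Scale Invariance

Every mean linkage has a consistent explanation by Theorem 2. We show next that, outside the family $M_\lambda$, no explanation can also be scale-invariant. The reason is that repeatedly shrinking distances inside the current clusters can change the output and then return a smaller copy of the original data.

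**Theorem 5.** *Let $k\ge2$. Consider Ward's method, the centroid method, or $M$-linkage for a mean $M$ that is not of the form $M_\lambda$. There is a set $X$ on which no consistent, scale-invariant measure explains the algorithm, whatever ordered set its values lie in.*

*Proof.* Use $k+1$ colours and $T=7$. For each ordered pair $(i,j)$ of distinct colours, take a gadget with $a$ coloured $i$, $z$ coloured $j$, and $cw$ at level $4$. Call the pairs $ab$ and $ac$ of all gadgets the *control pairs*.

A *setting* specifies the preferred control pair in each gadget. By Lemma 5, the sites $b$ and $c$ always take the colour of $a$, while the setting sends each $w$ to either colour of its gadget, as we wish. Every colour class $P_i$ contains $4k$ fixed sites, of which $2k$ are anchors, together with some of the sites $w$. The output is obtained by merging two colour classes.

We will find an input $d^*$, agreeing with a model on the control pairs, and settings $\sigma_1,\dots,\sigma_p$ with $k$-clusterings $C_1,\dots,C_p$, such that:

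- **(A)** Every $d$ sufficiently close to $d^*$ whose control pairs carry multipliers realizing $\sigma_s$ is unambiguous, with output $C_s$.
- **(B)** Every two points share a cluster in some $C_s$.

*Non-extremal means, centroid and Ward:* Let $d^*$ be the model from Lemma 4, built from $D=R^u$. As $R\to\infty$,
$$\bar D(P_i,P_j)=\frac{4k^2R^8}{|P_i||P_j|}+O(R^7),\qquad \bar D(P_i,P_i)=O(R^7).$$
For a non-extremal mean, the linkage of two classes is strictly increasing in $\bar D(P_i,P_j)$.

The centroid linkage of $A,B$ is $\bar D(A,B)-\frac12\bar D(A,A)-\frac12\bar D(B,B)$, and Ward's linkage is $2|A||B|/(|A|+|B|)$ times this. These identities are standard for squared Euclidean distances, and extend to all $D$ by linearity. In particular, Ward's linkage of $P_i,P_j$ is $8k^2R^8/(|P_i|+|P_j|)+O(R^7)$. For large $R$, each of these algorithms therefore merges the two largest classes, provided that they are strictly larger than the rest.

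For colours $i\ne j$, use the following setting. Send to colour $i$ every $w$ that can go there. Of the remaining sites $w$, send to colour $j$ all that can go there. Leave every other $w$ with its $z$. Then $|P_i|=6k$, $|P_j|=6k-2$, and every other class has $5k-2$ sites.

So $P_i,P_j$ is the unique pair of least linkage, and (A) follows by continuity. Their union contains every site that can take colour $i$ or $j$. Ranging over all $(i,j)$ gives (B).

*Extremal means:* Let $g(y)=M(1,y)$ as before. The function $\rho(y)=g(y)/y=M(1/y,1)$ is continuous and non-increasing. Since $M\ne M_0$, there is a largest $y_0\ge1$ with $g(y_0)=1$.

If $\rho$ were constant on $(y_0,\infty)$, we would have $g(y)=\max\{1,y/y_0\}$, and hence $M=M_{1/y_0}$. So there are $y_0<y'<y''$ with $\rho(y')>\rho(y'')$. Let $Y$ be the largest number with $\rho(Y)=\rho(y')$. Then $g(Y)>1$, and for every $x\in(0,1)$,
$$M(x,Y)=Y\rho(Y/x)<Y\rho(Y)=M(1,Y). \tag{2}$$

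Build the model of Lemma 4 with this $Y$. In each gadget, lower the unit distance between $X_w$ and $X_z$ to $x$, and call the result $d^*$. Take $x<1$ so close to $1$ that the second condition of Definition 5 holds throughout a neighbourhood of $d^*$.

For colours $i\ne j$, use the setting that sends the $w$ of gadget $(i,j)$ to colour $i$ and leaves every other $w$ with its $z$. Then $P_i,P_j$ have linkage $M(x,Y)$, and every other pair of classes has linkage $M(1,Y)$. By (2) and continuity, (A) holds. The union $P_i\cup P_j$ is the same as it would be if every $w$ stayed with its $z$, so ranging over all $(i,j)$ gives (B).

*The cycle:* Put $\sigma_{p+1}=\sigma_1$ and take $\gamma<1$ close to $1$. For each pair $e$ of points that does not join the two blocks of a control pair, use (B) to choose $s(e)$ with $e$ inside a cluster of $C_{s(e)}$. Define $d_1,\dots,d_{p+1}$ from $d^*$ as follows.

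- In $d_s$, the length of $e$ is multiplied by $\gamma^p$ if $s>s(e)$, and is unchanged otherwise.
- In $d_s$, a control pair has multiplier $\gamma^s$ if it is preferred in $\sigma_s$, and $\gamma^{s-1}$ otherwise.

By (A), $f(d_s)=C_s$ for $s\le p$. Passing from $d_s$ to $d_{s+1}$ increases no distance. It decreases only control distances and the lengths of pairs with $s(e)=s$, all of which lie within clusters of $C_s$. Each passage is therefore a step.

The clusterings $C_s$ are not all equal, by (B) and $k\ge2$. So Lemma 1 gives $V(d_{p+1})<V(d_1)$. But $d_{p+1}=\gamma^p d_1$, and scale invariance gives $V(d_{p+1})=V(d_1)$. □

*Euclidean data:* For complete, average, weighted average and Ward linkage, adding a constant $K$ to all distances between distinct points adds $K$ to all linkages. A model with single-point blocks remains a model after this shift, and properties (A) and (B) are preserved. (For average linkage, use $d^*=R^u$ in Theorem 5.)

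For large $K$, the shifted model is close, relative to its scale, to a regular simplex. All nearby inputs are then realizable in $\mathbf R^{n-1}$, both as distances and as squared distances. Our negative results for these algorithms thus hold even for measures defined only on Euclidean data.

## 8 The Classification

**Theorem 6.** *Fix $k\ge2$ and a mean $M$.*

1. *$M$-linkage is explained by a real-valued CQM on every finite $X$ with $|X|>k$ if and only if $M=\min$.*
2. *$M$-linkage is explained by a CQM with values in some linearly ordered set on every such $X$ if and only if $M=\max\{\min,\lambda\max\}$ for some $\lambda\in[0,1]$.*

*Proof.* The first statement follows from Theorem 1 and from Theorem 4 with $L=1$. The second follows from Theorems 3 and 5. □

## 9 Conclusions

The axioms of Ackerman and Ben-David are easy to satisfy, yet they sharply restrict which algorithms can be said to optimize clustering quality. Consistency alone excludes no mean linkage. Together with scale invariance it leaves a one-parameter family, and together with real values it leaves only single linkage.

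We have not classified linkages that also depend on cluster sizes, inner distances or merging history. In particular, for the weighted average and Gower's median methods we exclude any fixed number of real coordinates, but leave arbitrary ordered sets open.
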